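# An Asymptotically Sharp Precision Guarantee for Normal Data Missing at Random, with a Zero–One Law for Means

Claude

*Autonomous unpublished manuscript*

## Abstract

In a nonparametric model, a missingness rate guarantees no precision unless the observation probabilities have a common floor. We determine what a small rate guarantees in the multivariate normal model with unknown mean and covariance. Let each variable be missing with probability at most $q$, under any missing at random mechanism. Let the covariance have condition number at most $\kappa$, and put $\nu=2\kappa q\log(1/q)$. Precision is measured by the efficiency bound, and the worst case is taken over dimensions, laws and mechanisms. As $q\to0$, uniformly in $\kappa$, the largest fraction of information that an estimand can lose is asymptotic to $\min\{1,2\nu/(1+\nu)\}$. Linear combinations of the means obey a zero–one law. Their largest loss is asymptotic to $\kappa q/(1-\nu)$, and vanishes, if $\limsup\nu<1$. It tends to one if $\liminf\nu>1$. Hence, as $\kappa\to\infty$, the guaranteed missingness rate for means is asymptotic to $1/(2\kappa\log\kappa)$ for every retention requirement in $(0,1)$. A fixed floor on each variable's observation probability does not change these asymptotics. The guarantees are explicit and nonasymptotic, while the matching mechanisms use very high dimension.

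**Keywords:** condition number; efficiency bound; fraction of missing information; missing at random; nonmonotone missingness; sharp threshold

## 1. Introduction

Suppose that a study records several hundred measurements per participant, and that each measurement is absent for two participants in a hundred. Few records are complete. The analyst assumes that the data are missing at random (MAR), fits a multivariate normal model, and regards two percent as too little to matter. How much precision does that percentage secure?

Nakamura [1] studies this kind of question for one all-or-none block in a nonparametric model. His precision envelope is the range of efficiency bounds over mechanisms that share an observation rate and a floor on the observation probability. Its adverse endpoint determines the guaranteed threshold, the largest rate at which every mechanism meets a retention requirement. Without the floor, he shows that no positive missingness rate gives a universal guarantee. He also notes that his results carry over to a restricted model only if its bound has a separable form. The normal model, a standard basis for imputation [2], does not generally have that form. This article asks what the adverse endpoint and the guaranteed threshold become when the model is normal and the patterns are arbitrary.

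For small rates, the answer depends on the rate $q$ and the condition number $\kappa$ through the index $\nu=2\kappa q\log(1/q)$. The worst retention over all dimensions and estimands follows the curve $(1-\nu)/(1+\nu)$ down to zero. Means show no such gradual decline. Below $\nu=1$, every linear combination of them keeps asymptotically all its information. Above $\nu=1$, the average of the means can lose asymptotically all of it, even if every entry is observed with conditional probability at least 0.99. At the same rates, missingness completely at random (MCAR) costs asymptotically nothing.

The loss studied here is the classical fraction of missing information, whose largest value governs the local convergence of the EM algorithm [3,4]. Kenward and Molenberghs [5] showed that the expected information under MAR depends on the mechanism, which can couple the mean and covariance parameters. Berrett [6] derives efficiency bounds for given nonmonotone patterns, under MCAR or with dependence on complete covariates. Work on general MAR commonly assumes a floor on the probability of a complete record [7,8], which we do not. Recent results for high-dimensional normal data treat known censoring rules [9] or contamination by nonignorable missingness [10,11]. That MAR includes mechanisms with no sequential description is due to Gill, van der Laan and Robins [12,13]. None of these works determines the worst information over MAR mechanisms at a given rate per variable.

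Theorem 1 gives explicit guarantees that hold in every dimension and need no floor. Its proof combines the Gaussian Poincaré inequality for quadratics with linear calibration, an idea from survey sampling [14]. Theorem 2, the main construction, supplies mechanisms that approach these guarantees at small rates. It uses Horvitz–Thompson estimates [15], Riesz products, and the determinant that appears in linear transformations of Gaussian measure [16]. Theorem 3 and Corollary 1 deduce the sharp asymptotic envelope and thresholds. Corollary 2 shows that the transition is absent when missingness depends only on complete covariates. All proofs are in Supplementary Sections S1–S3.

## 2. Estimand-Specific Information in the Normal Model

### 2.1. Model and Assumptions

The complete record is $X\in\mathbb R^d$. The pattern $R\in\{0,1\}^d$ marks the observed coordinates, and the data are independent copies of $O=(R,X_R)$.

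**Assumption 1 (normal model).** $X\sim N(\mu,\Sigma)$, with $\mu$ and the positive definite matrix $\Sigma$ unknown and unrestricted.

**Assumption 2 (MAR [17]).** For each pattern $r$, the probability $P(R=r\mid X=x)$ depends on $x$ only through $x_r$.

Table 1 lists the main symbols.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $q$, $\pi_L$ | Maximum missingness rate and observation floor for each variable |
| $a$ | $q/(1-\pi_L)$ |
| $\kappa$ | Bound on $\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$ |
| $\nu$ | $2\kappa q\log(1/a)$ |
| $\psi(x)$ | $\kappa x/\{1+(\kappa-1)x\}$ |
| $\mathcal I(h)$, $\mathcal L(h)$ | Information retained and lost for the score $h$ |
| $\rho_{\rm all}$, $\rho_{\rm mean}$ | Worst retention over all estimands and over linear combinations of means |

### 2.2. Efficiency Bounds and Retention

The complete-data scores are the centered polynomials $h(X)$ of degree at most two. The corresponding observed-data score is $E(h\mid O)$. Put

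$$\mathcal I(h)=E\{E(h\mid O)^2\},\qquad \mathcal L(h)=E\operatorname{Var}(h\mid O)=\operatorname{Var}h-\mathcal I(h).$$

By Assumption 2, on the event $R=r$ the law of $X$ given $O$ is the normal conditional law given $X_r$.

Let $\theta(\mu,\Sigma)$ be a differentiable scalar estimand with nonzero complete-data efficient influence function $\varphi_\theta$. Its retention is the complete-data efficiency bound divided by the observed-data bound:

$$\rho_\theta=\inf_{h:\,E(\varphi_\theta h)\neq0}\ \frac{\operatorname{Var}(\varphi_\theta)\,\mathcal I(h)}{\{E(\varphi_\theta h)\}^2}.\tag{1}$$

Every score is the influence function of some estimand. The Cauchy–Schwarz inequality therefore gives $\inf_\theta\rho_\theta=\inf_h\mathcal I(h)/\operatorname{Var}h$.

## 3. The Adverse Envelope at a Fixed Rate per Variable

### 3.1. The Admissible Class and Its Endpoints

Fix $0\le\pi_L<1$ and $q\in(0,1)$ with $q\le1-\pi_L$. Let $\Pi(q,\pi_L)$ contain the MAR mechanisms for which

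$$P(R_j=0)\le q\quad\text{and}\quad P(R_j=1\mid X)\ge\pi_L\qquad(j=1,\dots,d).\tag{2}$$

The choice $\pi_L=0$ imposes no floor, and then $a=q$.

Define $\rho_{\rm all}(q,\pi_L,\kappa)$ as the infimum of $\rho_\theta$ over all dimensions, all normal laws with condition number at most $\kappa$, all mechanisms in $\Pi(q,\pi_L)$, and all estimands. Define $\rho_{\rm mean}$ in the same way, using only linear combinations of $\mu_1,\dots,\mu_d$. Retention does not depend on units, so the variables may be rescaled separately before the condition number is computed.

### 3.2. A Guarantee in Every Dimension

Let $Z$ be standard normal with density $\phi$, and choose $z\ge0$ with $P(|Z|>z)=a$. Define

$$T=(1-\pi_L)\,E[Z^2\,1\{|Z|>z\}]=q+2(1-\pi_L)\,z\phi(z).\tag{3}$$

The expectation in (3) is the upper-tail quantile integral of [1, Theorem 4], evaluated for a $\chi^2_1$ variable.

**Theorem 1 (dimension-free guarantee).** Under Assumptions 1–2,

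$$\rho_{\rm all}\ \ge\ 1-2\psi(T)=\frac{1-(\kappa+1)T}{1+(\kappa-1)T}.\tag{4}$$

Equality holds if $\kappa=1$ and $\pi_L\ge1/2$. If $(\kappa+1)T<1$, then also

$$\frac1{\rho_{\rm mean}}\ \le\ 1+\frac{\kappa q}{1-(\kappa+1)T}.\tag{5}$$

The pole in (5) arises because the covariance is a nuisance parameter. The next theorem shows that, for small $a$, the true worst case has the same singular behavior.

### 3.3. Mechanisms That Approach the Guarantee

**Theorem 2 (adverse mechanisms).** For each $\delta\in(0,1/3)$ there is $a_0(\delta)>0$ with the following property. Suppose $a\le a_0(\delta)$ and $\kappa\ge1$, and put $s=\min\{1,(1-3\delta)\nu\}$. Then

$$1-\rho_{\rm all}\ge\bigl(1-a^{\delta^2/2}\bigr)\frac{2s}{1+s},\qquad
1-\rho_{\rm mean}\ge\bigl(1-20a^{\delta^2/2}\bigr)\frac{\kappa q}{1-s+\kappa q}.\tag{6}$$

The second inequality already holds when the estimand is restricted to $d^{-1}\sum_j\mu_j$.

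The construction takes a vector $Y$ of low-variance linear combinations of the variables. Deleting variables blurs $Y$, and the choice of variables sets the main direction of the blur. We let that direction be an affine function of an estimate of $Y$ computed from the variables that remain. Although this prescription is circular, an exactly MAR mechanism can approximate it arbitrarily well.

The effect is to apply a random affine distortion to $Y$, separately in each record. The circularity contributes a Jacobian, which raises the variance of the distortion from $s$ to nearly $s/(1-s)$. As $s$ approaches one, the distortion conceals a joint change in the mean and the covariance.

### 3.4. Sharp Asymptotics and Guaranteed Thresholds

We write $x\sim y$ when $x/y\to1$.

**Theorem 3 (sharp envelope and zero–one law).** Along any sequence of triples $(q,\pi_L,\kappa)$ with $a\to0$:

(i) $1-\rho_{\rm all}\sim\min\{1,\,2\nu/(1+\nu)\}$.

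(ii) If $\limsup\nu<1$, then $1-\rho_{\rm mean}\sim\kappa q/(1-\nu)$, and $\rho_{\rm mean}\to1$.

(iii) If $\liminf\nu>1$, then $\rho_{\rm mean}=O(a^{c})$ for some $c>0$, and so $\rho_{\rm mean}\to0$.

For a requirement $\rho_0\in(0,1)$, let $q^*_{G,\rm all}$ be the supremum of the rates at which $\rho_{\rm all}\ge\rho_0$. Define $q^*_{G,\rm mean}$ likewise. These are the counterparts of the guaranteed threshold of [1].

**Corollary 1 (guaranteed thresholds).** For fixed $\pi_L\in[0,1)$ and $\rho_0\in(0,1)$, as $\kappa\to\infty$,

$$q^*_{G,\rm all}\sim\frac{1-\rho_0}{1+\rho_0}\cdot\frac1{2\kappa\log\kappa},\qquad q^*_{G,\rm mean}\sim\frac1{2\kappa\log\kappa}.\tag{7}$$

To first order, a requirement to retain 1% of the information about means thus permits the same rate as a requirement to retain 99%.

An MCAR mechanism with rates at most $q$ belongs to $\Pi(q,1-q)$, for which $T=q$. By (4) it retains at least $1-2\kappa q$, which tends to one at the rates in (7).

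### 3.5. Missingness Driven by Complete Covariates

**Corollary 2 (no transition under covariate dependence).** Suppose that a mechanism in $\Pi(q,\pi_L)$ depends on $X$ only through a subvector $W$ that is always observed. Under Assumption 1, every estimand has

$$\rho_\theta\ge1-\psi(T)-2\psi(q).$$

If $a\to0$ and $\nu$ stays bounded, the right side equals $1/(1+\nu)+o(1)$.

This class includes the all-or-none mechanisms of [1]. The transition at $\nu=1$ therefore requires dependence on variables that are themselves sometimes missing.

## 4. Illustration

Take independent variables, so that $\kappa=1$ after rescaling, and let each be missing at most 5% of the time. With no floor, $T\approx0.279$. In every dimension and under every MAR mechanism, each estimand retains at least 44% of its information, and each linear combination of means retains at least 89%. With $\pi_L=1/2$, the worst retention over all estimands is exactly $1-2T\approx56.1\%$.

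For the requirement $\rho_0=0.80$ used in [1], the threshold $q^*_{G,\rm all}$ is about 1.56% when $\pi_L=1/2$. Without a floor it lies between 1.24% and that value.

## 5. Discussion

Normality can take the place of an overlap assumption. The gradient of a score is a normal vector, and a rare event carries only a limited share of a normal variable's second moment. That share, $T$, is about $2\log(1/a)$ times the rate. Theorem 2 shows that MAR mechanisms can exploit the whole of this factor.

The results have several limits. They concern efficiency bounds in a correctly specified model, and do not describe the finite-sample behavior of an imputation procedure. The adverse examples have very high dimension, which we have not tried to reduce, and their row total is a direction of small variance. We do not claim that such mechanisms are common, or that they can be generated sequentially. At fixed $q$ and $\kappa$, the exact endpoint is obtained only in the equality case of Theorem 1. In particular, just above the threshold we prove that the worst retention is polynomially small, not that it equals zero. The behavior of means when $\nu\to1$ is also left open.

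## 6. Conclusions

In the normal model, a sufficiently small missingness rate guarantees precision under every MAR mechanism and in every dimension. For large condition numbers, the guaranteed rate for means is asymptotic to $1/(2\kappa\log\kappa)$. Across that rate, their worst-case retention passes from nearly one to nearly zero.

## Supplementary Section S1. Proof of the Guarantee

### S1.1. Conditional Variance of a Quadratic

For a quadratic $h$ with Hessian $2A$, put

$$\Psi(y,S)=\nabla h(y)^\top S\,\nabla h(y)-2\operatorname{tr}\{(AS)^2\}.$$

If $Y\sim N(u,S)$, then

$$\operatorname{Var}h(Y)=\nabla h(u)^\top S\nabla h(u)+2\operatorname{tr}\{(AS)^2\}=E\Psi(Y,S).\tag{S1}$$

We apply this identity conditionally as well.

Scale $\Sigma$ so that $\kappa^{-1}I\preceq\Sigma\preceq I$, and write $\|G\|_\Sigma^2=E(G^\top\Sigma G)$ for a random vector $G$. The matrix $S=\operatorname{Cov}(X\mid O)$ satisfies $S\preceq\Sigma$. It also satisfies $Sw=0$ for every random vector $w$ that vanishes on the missing coordinates. Since $\operatorname{tr}\{(AS)^2\}\ge0$, every such $w$ gives

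$$\mathcal L(h)\le E(\nabla h^\top S\nabla h)\le\|\nabla h(X)-w\|_\Sigma^2.\tag{S2}$$

### S1.2. Two Lemmas

**Lemma S1.** Under (2), $E\{(1-R_j)\ell^2\}\le T\,E\ell^2$ for every affine function $\ell$ of $X$.

*Proof.* We may assume that $\ell\sim N(m,\sigma^2)$ with $m^2+\sigma^2=1$. We first show that $E\chi(\ell^2)\le E\chi(Z^2)$ for the convex function $\chi(u)=(u-z^2)_+$, by the cut criterion of [18]. The case $\sigma=0$ is Jensen's inequality, and $\sigma=1$ is trivial.

For $0<\sigma<1$, the ratio of the densities of $\ell^2$ and $Z^2$ at $u$ is proportional to

$$\exp\{-u(\sigma^{-2}-1)/2\}\cosh(m\sqrt u/\sigma^2).$$

This function tends to zero at infinity. It is log-concave because $\tanh(x)/x$ decreases on $(0,\infty)$. The ratio therefore exceeds one exactly on a bounded interval. Subtract from $\chi$ the affine function that agrees with it at the ends of this interval. The result is nonpositive inside the interval and nonnegative outside. Because $E\ell^2=EZ^2$, the claim follows. Hence

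$$E\{(1-R_j)\ell^2\}\le z^2q+(1-\pi_L)E(Z^2-z^2)_+=T.\qquad\square$$

**Lemma S2 (calibration).** Let $\mathcal H$ be a finite-dimensional space of square-integrable random variables. Suppose that $E\{(1-R_j)\ell^2\}\le tE\ell^2$ for all $j$ and all $\ell\in\mathcal H$, where $t<1$. For each $G\in\mathcal H^d$ there is a random vector $e$, with coordinates orthogonal to $\mathcal H$, such that $G+e$ vanishes on the missing coordinates and

$$\|e\|_\Sigma^2\le\frac1{1-t}\sum_jE\{(1-R_j)G_j^2\}.\tag{S3}$$

Moreover, some constant multiple $w$ of $G+e$ satisfies

$$\|G-w\|_\Sigma^2\le\psi(t)\|G\|_\Sigma^2.\tag{S4}$$

*Proof.* Define an operator $M_j$ on $\mathcal H$ by $\langle\ell',M_j\ell\rangle=E\{(1-R_j)\ell\ell'\}$. Then $0\preceq M_j\preceq tI$. The variable $R_j(I-M_j)^{-1}G_j$ has orthogonal projection $G_j$ on $\mathcal H$. Write it as $G_j+e_j$. Then

$$Ee_j^2=\langle G_j,M_j(I-M_j)^{-1}G_j\rangle\le\langle G_j,M_jG_j\rangle/(1-t),$$

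which proves (S3).

It follows that $\|e\|_\Sigma^2\le\beta\|G\|_\Sigma^2$ with $\beta=\kappa t/(1-t)$. The coordinates of $\Sigma G$ lie in $\mathcal H$, so $E(e^\top\Sigma G)=0$. For $w=(G+e)/(1+\beta)$ we have $G-w=(\beta G-e)/(1+\beta)$. This gives (S4), since $\beta/(1+\beta)=\psi(t)$. $\square$

### S1.3. Proof of Theorem 1

Write $h=h_1+h_2$, where $h_1$ is linear in $X-\mu$ and $h_2$ is a centered quadratic form in $X-\mu$. Let $x^2$ and $y^2$ be their variances, and let $G_1,G_2$ be their gradients. Then

$$\operatorname{Var}h=x^2+y^2,\quad\|G_1\|_\Sigma^2=x^2,\quad\|G_2\|_\Sigma^2=2y^2,\quad E(G_1^\top\Sigma G_2)=0.$$

Take $\mathcal H$ to be the affine functions of $X$, with $t=T<1$. By (S2) and (S4), $\mathcal L(h)\le\psi(T)(x^2+2y^2)$. This proves (4).

For the equality case, take $X\sim N(0,I_2)$. Observe only $X_1$ with probability $(1-\pi_L)1\{|X_1|>z\}$, only $X_2$ with probability $(1-\pi_L)1\{|X_2|>z\}$, and both otherwise. When $\pi_L\ge1/2$ this defines a mechanism in $\Pi(q,\pi_L)$, and $\mathcal L(X_1X_2)=2T$.

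For (5), apply Lemma S2 separately to $G_1$ and $G_2$, with the same $\mathcal H$. Put $\beta_1=\kappa q/(1-T)$ and $\beta_2=\kappa T/(1-T)<1$. Since $G_1$ is constant, (S3) gives $\|e_1\|_\Sigma^2\le\beta_1x^2$. It also gives $\|e_2\|_\Sigma^2\le2\beta_2y^2$.

Use $w=c(G_1+e_1)+(G_2+e_2)/2$ in (S2), with $c>0$. Orthogonality, the triangle inequality and then Cauchy–Schwarz yield

$$\mathcal L(h)\le(1-c)^2x^2+\frac{y^2}2+\Bigl(c\sqrt{\beta_1}\,x+\sqrt{\beta_2/2}\;y\Bigr)^2\le\Bigl\{(1-c)^2+\frac{c^2\beta_1}{1-\beta_2}\Bigr\}x^2+y^2.$$

Optimizing over $c$ gives $\mathcal I(h)\ge x^2/\{1+\beta_1/(1-\beta_2)\}$. For a linear combination of means, $\varphi_\theta$ is linear, so $\{E(\varphi_\theta h)\}^2\le x^2\operatorname{Var}\varphi_\theta$. Substitution in (1) proves (5). $\square$

## Supplementary Section S2. Proof of Theorem 2

Put

$$L=\log(1/a),\qquad\zeta^2=2(1-3\delta)L,\qquad\eta=\kappa q.$$

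If $\eta\zeta^2>1$, replace $\kappa$ by the smaller number $1/(q\zeta^2)$. This is at least one, because $q\zeta^2\le2aL<1$. The replacement shrinks the class of laws and leaves the right sides of (6) unchanged. We may therefore assume that $s=\eta\zeta^2\le1$.

Choose $a_0(\delta)$ small enough that $a\le2\delta^2$, $2\delta L>1$ and $\zeta^2\ge6$. Lemma S5 imposes one more condition on it. Fix $c\in(0,1)$ and put $b=1/s-c>0$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. We write $\phi(\cdot\,;N)$ for the centered normal density with covariance $N$.

### S2.1. A Family of Matrices

The construction needs a lower bound on $\det(I+tB)$ for every real $t$. Rotations keep the determinant from vanishing, and eigenvalues at many scales make the bound nearly sharp.

**Lemma S3.** There are square matrices $B=B_K$, $K\ge1$, block diagonal with $2\times2$ blocks that are real multiples of one rotation, such that

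$$\operatorname{tr}B=0,\quad\|B\|_F=1,\quad\operatorname{tr}B^2=c,\quad\|B_K\|\to0,\quad\sup_{K,t}\|(I+tB_K)^{-1}\|<\infty.$$

For each real $t$, $\det(I+tB_K)\to e^{-ct^2/2}$. For a constant $C$ depending only on $c$,

$$\det(I+tB_K)\ge\exp\{-(c/2+C/K)t^2\}\quad\text{for all }t\text{ and }K.\tag{S5}$$

*Proof.* Let $\mathcal R$ be the rotation through $\vartheta\in(0,\pi/4)$, where $\cos2\vartheta=c$. For $l=1,\dots,K$, take $2^l$ copies of the pair of blocks $\pm\beta_l\mathcal R$, with $\beta_l^2=2^{-l}/(4K)$. The trace and norm statements follow directly. The singular values of $I+tB$ are at least $\sin\vartheta$.

Each pair contributes the factor $1-2cx_l+x_l^2$ to the determinant, where $x_l=t^2\beta_l^2$. This polynomial is always at least $1-c^2$, and it is at least one for $x_l\ge2$. Taylor's theorem therefore gives

$$\log(1-2cx+x^2)\ge-2cx-Cx^2\,1\{x\le2\}\qquad(x\ge0).$$

Now $2^lx_l=t^2/(4K)$, and the geometric sum $\sum_lx_l1\{x_l\le2\}$ is at most 4. Summing over the pairs proves (S5). For fixed $t$, all $x_l$ tend to zero, and the same expansion gives the limit. $\square$

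### S2.2. An Auxiliary Observation

Let $B$ have size $m$, and write vectors in $\mathbb R^{1+m}$ as $y=(y_0,\bar y)$. Take independent $Y\sim N(0,I_{1+m})$, $\xi\sim N(0,I_m)$ and $\tau$, where $\tau$ has density

$$\frac{\phi(t;s)}{C_B\det(I+tB)}.$$

By (S5), the normalizing constant $C_B$ is finite for large $K$. Dominated convergence shows that $E\tau^2\to1/b$ and that $E\tau^4$ stays bounded. Define

$$V=\frac{\bar Y+\sqrt\eta\,\xi}{\sqrt{1+\eta}},\qquad U_0=Y_0-\tau/\zeta,\qquad\bar U=\sqrt{1+\eta}\,(I+\tau B)^{-1}V.$$

For $u\in\mathbb R^{1+m}$, put

$$\lambda(u)=\zeta B\bar u,\qquad N(u)=\eta\left\{\binom1{\lambda(u)}\binom1{\lambda(u)}^{\!\top}+\operatorname{diag}(0,I_m)\right\},$$

$$\mathcal G=\{u:\ \max_i|\lambda_i(u)|\le a,\ \ |\lambda(u)|^2\le2(1-2\delta)L\}.$$

The matrix $N(u)$ is positive definite. The scores we shall use are

$$h_\alpha(y)=y_0/\zeta+\alpha(1+\eta)\,\bar y^\top B\bar y,\qquad\operatorname{Var}h_\alpha(Y)=\zeta^{-2}+\alpha^2(1+\eta)^2(1+c).$$

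**Lemma S4.** (i) Given $Y=y$, the vector $U$ has density $C_B^{-1}\phi(y-u;N(u))$. Consequently, $Y$ given $U$ is normal with covariance $S^0(U)=I-\{I+N(U)\}^{-1}$.

(ii) For all real $\alpha$ and $\gamma$,

$$\limsup_{K\to\infty}E\{E(h_\alpha\mid U)^2\}\le\Phi(\alpha,\gamma):=(1-\gamma)^2\zeta^{-2}+(\alpha-\gamma)^2(1+c)+\gamma^2b.$$

(iii) The law of $\lambda(U)$ is invariant under sign changes of its coordinates, and $P(U\in\mathcal G)\to1$.

*Proof.* (i) Given $Y=y$, the value $U=u$ corresponds to $t=\zeta(y_0-u_0)$ and $\bar y+\sqrt\eta\,\xi=(I+tB)\bar u$. This change of variables has Jacobian $\zeta\det(I+tB)$, which cancels the determinant in the density of $\tau$. The density of $U$ is therefore

$$C_B^{-1}\,\phi(y_0-u_0;\eta)\ \phi\bigl(\bar y-\bar u-(y_0-u_0)\lambda(u);\,\eta I_m\bigr)=C_B^{-1}\phi(y-u;N(u)).$$

Bayes' formula gives the second statement.

(ii) Since $\operatorname{tr}B=0$, we have $E(h_\alpha\mid Y_0,V,\tau)=Y_0/\zeta+\alpha V^\top BV$. Also, $U$ is a function of $(Y_0,V,\tau)$.

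The determinant cancels again in the joint density of $(U,\tau)$, which is proportional to

$$\phi(t;s)\,\phi(u_0+t/\zeta;1)\,\phi\bigl((I+tB)\bar u;(1+\eta)I_m\bigr).$$

This is Gaussian in $t$, so its logarithmic derivative in $t$ has conditional mean zero given $U$. Thus

$$E\{\tau/s+Y_0/\zeta+V^\top B(I+\tau B)^{-1}V\mid U\}=0.$$

Write $B(I+tB)^{-1}=B-tD_t$, with $D_t=B^2(I+tB)^{-1}$, and put $\Delta=Y_0/\zeta+V^\top BV+b\tau$. The last identity becomes

$$E(\Delta\mid U)=E\{\tau(V^\top D_\tau V-c)\mid U\}.$$

By Lemma S3, $|\operatorname{tr}D_t-c|\le C|t|\,\|B\|$ and $\|D_t\|_F\le C\|B\|$. The right side therefore has second moment at most $C\|B\|^2E(\tau^2+\tau^4)\to0$.

Up to a term that vanishes in $L_2$, $E(h_\alpha\mid U)$ is thus the conditional expectation of

$$Y_0/\zeta+\alpha V^\top BV-\gamma\Delta=(1-\gamma)Y_0/\zeta+(\alpha-\gamma)V^\top BV-\gamma b\tau.$$

The three terms are orthogonal, and their second moments sum to $\Phi(\alpha,\gamma)+o(1)$.

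(iii) The blocks of $B(I+tB)^{-1}$ are multiples of rotations. Given $\tau$, the coordinates of $\lambda(U)$ are therefore independent centered normal variables, which proves the invariance. Their variances are uniformly $O(\|B\|^2)$. The sum of the variances is bounded and tends in probability to $\zeta^2(1+\eta)$. Hence $E\sum_i\lambda_i(U)^4\to0$, and in probability

$$|\lambda(U)|^2\to\zeta^2+s<2(1-2\delta)L.\qquad\square$$

### S2.3. Deletion Probabilities

Let $\Omega=\{1\}\times\{-1,1\}^m$, and let $\operatorname{av}$ denote the uniform average over $\omega\in\Omega$. Then $\operatorname{av}(\omega\omega^\top)=I$. For $u\in\mathcal G$, define a Riesz product and the associated deletion probabilities by

$$F_u(\omega)=\prod_{i=1}^m\{1+\lambda_i(u)\omega_i\},\qquad f_u=\frac{qF_u}{1+2aF_u},\qquad\Gamma_u=\operatorname{av}(f_u\,\omega\omega^\top).$$

We apply $\psi$ to symmetric matrices through their eigenvalues.

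**Lemma S5.** If $a_0(\delta)$ is small enough, then for all $u\in\mathcal G$ and $\omega\in\Omega$:

(i) $0<f_u(\omega)\le(1-\pi_L)/2$ and $E[1\{U\in\mathcal G\}f_U(\omega)]\le q$.

(ii) $N(u)-\kappa\operatorname{av}\{\omega\omega^\top f_u/(1-f_u)\}$ is positive definite.

(iii) $\|\psi(\Gamma_u)-S^0(u)\|\le\eta\,a^{\delta^2/2}$.

*Proof.* (i) The first bound holds because $q/(2a)=(1-\pi_L)/2$. Sign invariance gives $E[1\{U\in\mathcal G\}F_U(\omega)]=P(U\in\mathcal G)$, and $f_u\le qF_u$.

(ii) The function $F_u$ is the density of independent signs with means $\lambda_i$. Therefore

$$\eta\operatorname{av}(F_u\,\omega\omega^\top)=N(u)-\eta\operatorname{diag}(0,\lambda_1^2,\dots,\lambda_m^2).\tag{S6}$$

Also, $f_u/(1-f_u)=qF_u/\{1+(2a-q)F_u\}<qF_u$ at every $\omega$, and $\Omega$ spans $\mathbb R^{1+m}$.

(iii) From (S6) and the inequality $x/(1+x)\le x^\delta$,

$$0\preceq N(u)-\kappa\Gamma_u\preceq\eta a^2I+\eta(2a)^\delta\operatorname{av}(F_u^{1+\delta}\omega\omega^\top).$$

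Apply Taylor's theorem to each factor of $F_u^{1+\delta}$. Since $a\le2\delta^2$,

$$\operatorname{av}F_u^{1+\delta}\le\exp\Bigl\{\frac{\delta(1+\delta)|\lambda|^2}{2(1-a)}\Bigr\}\le a^{-\delta(1-\delta)}.$$

Under the probability proportional to $F_u^{1+\delta}$, the signs are independent with means $\tanh\{(1+\delta)\operatorname{artanh}\lambda_i\}$. These means are at most $2|\lambda_i|$ in absolute value. The second-moment matrix of $\omega$ then has norm at most $2+4|\lambda|^2\le2+8L$. Hence

$$\|N(u)-\kappa\Gamma_u\|\le\eta\{a^2+2a^{\delta^2}(2+8L)\}.$$

Put $\tilde N=\kappa\Gamma_u(I-\Gamma_u)^{-1}$, so that $\psi(\Gamma_u)=I-(I+\tilde N)^{-1}$. We have $\|\Gamma_u\|\le1/2$ and $\|\Gamma_u\|\le\|N(u)\|/\kappa\le q(2+2L)$. It follows that

$$\|\tilde N-\kappa\Gamma_u\|\le2\kappa\|\Gamma_u\|^2\le2\eta a(2+2L)^2.$$

The resolvent identity gives $\|\psi(\Gamma_u)-S^0(u)\|\le\|\tilde N-N(u)\|$. The last two displayed bounds sum to at most $\eta a^{\delta^2/2}$ once $a$ is below a constant depending only on $\delta$. $\square$

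### S2.4. An Exactly MAR Mechanism

Fix $K$. Take $d=n2^m$ variables and give variable $j$ a label $\omega^{(j)}\in\Omega$, using each label $n$ times. Call the variables with a common label a group. Let $J$ have rows $\omega^{(j)\top}/\sqrt d$, so that $J^\top J=I$. Let

$$X\sim N(0,\Sigma),\qquad\Sigma^{-1}=I+(\kappa-1)JJ^\top,\qquad y(x)=\sqrt\kappa\,J^\top x.$$

The condition number of $\Sigma$ is at most $\kappa$, and $y(X)$ is standard normal.

Let $J_M$ contain the rows of the missing variables, and let $\hat f(\omega)$ be the fraction missing in group $\omega$. Under any MAR mechanism,

$$\operatorname{Cov}\{y(X)\mid O\}=\kappa J_M^\top\{I+(\kappa-1)J_MJ_M^\top\}^{-1}J_M=\psi\{\operatorname{av}(\hat f\,\omega\omega^\top)\}.\tag{S7}$$

**Lemma S6.** Let $\mathcal G_0\subset\mathcal G$ be compact and let $h$ be a centered quadratic on $\mathbb R^{1+m}$. By taking $n$ large, one can find mechanisms in $\Pi(q,\pi_L)$ for which $\mathcal L\{h(y(X))\}$ is arbitrarily close to

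$$E\bigl[1\{U\in\mathcal G_0\}\,\Psi\{Y,\psi(\Gamma_U)\}\bigr].$$

*Proof.* Call $\chi(y,f)$ a test function if it is continuous on $\mathbb R^{1+m}\times[0,1]^\Omega$, vanishes at $f=0$, and is bounded in absolute value by a multiple of $1+|y|^2$.

*Step 1: discretization.* Fix $\epsilon\in(0,1)$. Partition $\mathcal G_0$ into finitely many Borel cells, with volumes $v_l$ and chosen points $u_l$. Put $f_l=f_{u_l}$ and

$$p_l(y)=(1-\epsilon)C_B^{-1}v_l\,\phi(y-u_l;N(u_l)).$$

The map $u\mapsto\phi(\cdot-u;N(u))$ is uniformly continuous on $\mathcal G_0$ in the supremum norm. By Lemma S4(i), a sufficiently fine partition therefore satisfies

$$\sum_lp_l(y)\le1-\epsilon/2\quad\text{for every }y.\tag{S8}$$

As the mesh tends to zero, every test function satisfies

$$\sum_lE\{p_l(Y)\chi(Y,f_l)\}\to(1-\epsilon)E[1\{U\in\mathcal G_0\}\chi(Y,f_U)].\tag{S9}$$

Fix a fine partition. In Steps 2–4, only $n$ varies.

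*Step 2: weights that use only observed values.* Let $Q_l$ be the law of independent indicators $r_j$ with $Q_l(r_j=0)=f_l(\omega^{(j)})$. Define the Horvitz–Thompson estimate and its nominal covariance by

$$\hat y_l(r,x)=\sqrt{\frac\kappa d}\sum_j\frac{r_jx_j\,\omega^{(j)}}{1-f_l(\omega^{(j)})},\qquad N_l=\kappa\operatorname{av}\Bigl(\frac{f_l}{1-f_l}\,\omega\omega^\top\Bigr).$$

Let $\tilde p_l$ be $p_l$ with its covariance replaced by $N(u_l)-N_l$, which is positive definite by Lemma S5(ii). Then $\tilde p_l$ and its derivatives are bounded, and $\tilde p_l*\phi(\cdot\,;N_l)=p_l$.

Let $A_l(r,x)$ be the indicator that $\max_j|r_jx_j|\le n^{1/8}$ and that, for every $\omega$,

$$\Bigl|\frac1n\sum_{j:\,\omega^{(j)}=\omega}\frac{r_jx_j^2}{1-f_l(\omega)}-1\Bigr|\le n^{-1/8}.\tag{S10}$$

Put

$$w_l(r,x)=Q_l(r)\,\tilde p_l\{\hat y_l(r,x)\}\,A_l(r,x).$$

The last two factors depend on $(r,x)$ only through the products $r_jx_j$.

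*Step 3: a bound at every $x$.* Let $\tilde x_j=x_j1\{|x_j|\le n^{1/8}\}$. We claim that, uniformly in $x\in\mathbb R^d$,

$$\sum_rw_l(r,x)\le p_l\{y(\tilde x)\}+o(1).\tag{S11}$$

If $A_l(r,x)=1$, then $r_jx_j=r_j\tilde x_j$ for all $j$. Hence $w_l(r,x)\le w_l(r,\tilde x)$, and we may assume that $x=\tilde x$.

Under $Q_l$, the average in (S10) is unbiased for the mean square of $x$ in its group, with variance at most $n^{-1/2}$. By Chebyshev's inequality, all these averages lie within $n^{-1/8}/2$ of their expectations with probability $1-O(n^{-1/4})$. If some group mean square differs from one by more than $2n^{-1/8}$, the left side of (S11) is therefore $o(1)$.

Otherwise, $\hat y_l$ is a sum of independent vectors of size $O(n^{-3/8})$. Its mean is $y(x)$ and its covariance is $N_l+O(n^{-1/8})$. The third absolute moments of the centered summands add up to $O(n^{-3/8})$. Lindeberg's replacement argument gives

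$$E_{Q_l}\tilde p_l(\hat y_l)=p_l\{y(x)\}+o(1).$$

The error is uniform in $y(x)$, because the derivatives of $\tilde p_l$ are bounded. This proves (S11).

Call $x$ regular if $x=\tilde x$ and every group mean square is within $n^{-1/8}/2$ of one. For regular $x$ we have $Q_l(A_l=1)\to1$ uniformly, so (S11) holds with equality up to $o(1)$.

*Step 4: the mechanism.* By (S8) and (S11), for large $n$ we have $\sum_{l,r}w_l(r,x)\le1$ at every $x$. Given $X=x$, select $(l,r)$ with probability $w_l(r,x)$ and set $R=r$. With the remaining probability, observe the whole record. The probability of each incomplete pattern depends only on its observed values, so Assumption 2 holds exactly.

To check the floor, let $x^{[j]}$ be $x$ with its $j$th coordinate set to zero. Independence under $Q_l$ gives

$$P(R_j=0\mid X=x)=\sum_lf_l(\omega^{(j)})\sum_rw_l(r,x^{[j]})\le1-\pi_L.$$

Next, $X$ can be written as $X^\circ-(1-\kappa^{-1/2})JJ^\top X^\circ$, with $X^\circ$ standard normal. The second term has norm $O_P(1)$, so $X$ is regular with probability tending to one. Also, $\hat f\to f_l$ in probability under $Q_l$, and $w_l\le CQ_l$. Since $y(X)$ is standard normal for every $n$, each test function satisfies

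$$E\chi\{y(X),\hat f\}\to\sum_lE\{p_l(Y)\chi(Y,f_l)\}.\tag{S12}$$

The law and the mechanism are invariant under permutations within groups, so $P(R_j=0)=E\hat f(\omega^{(j)})$. Apply (S9) and (S12) to $\chi(y,f)=f(\omega)$. By Lemma S5(i), all missingness rates are below $q$ for a fine partition and large $n$. Thus the mechanism belongs to $\Pi(q,\pi_L)$.

Finally, take $\chi(y,f)=\Psi[y,\psi\{\operatorname{av}(f\omega\omega^\top)\}]$. By (S1) and (S7), the left side of (S12) is $\mathcal L\{h(y(X))\}$. Since $\epsilon$ is arbitrary, the lemma follows. $\square$

### S2.5. Completion of the Proof

Let $h=h_\alpha$ have Hessian $2A$. If $0\preceq S,S'\preceq I$, then

$$|\Psi(y,S)-\Psi(y,S')|\le\|S-S'\|\,\{|\nabla h(y)|^2+4\|A\|_F^2\}.$$

At $y=Y$, the expression in braces has mean at most $4\operatorname{Var}h$. Its second moment is bounded uniformly in $K$, because $\nabla h(Y)$ is a normal vector with bounded mean squared norm.

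By Lemma S4(iii), we can choose compact sets $\mathcal G_0\subset\mathcal G$ with $P(U\in\mathcal G_0)\to1$ as $K\to\infty$. By Lemma S5(iii), the expectation in Lemma S6 then differs from

$$E\Psi\{Y,S^0(U)\}=\operatorname{Var}h-E\{E(h\mid U)^2\}$$

by at most $4\eta a^{\delta^2/2}\operatorname{Var}h+o(1)$. Lemmas S4(ii) and S6 therefore give admissible laws and mechanisms for which, up to an arbitrarily small additive error,

$$\mathcal I(h_\alpha)\le\Phi(\alpha,\gamma)+4\eta a^{\delta^2/2}\operatorname{Var}h_\alpha.\tag{S13}$$

*All estimands.* Take $\alpha=1$ and put $\sigma^2=\zeta^{-2}+1+c\le\operatorname{Var}h_1$. The minimum of $\Phi(1,\gamma)$ over $\gamma$ is $\sigma^2b/(\sigma^2+b)$. Hence

$$\rho_{\rm all}\le\frac b{1+c+b}+4\eta a^{\delta^2/2}=\frac{1-cs}{1+s}+4\eta a^{\delta^2/2}.$$

Here $4\eta=4s/\zeta^2\le s\le2s/(1+s)$. Letting $c\uparrow1$ proves the first inequality in (6).

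*The average of the means.* The influence function of $d^{-1}\sum_j\mu_j$ is a multiple of $y_0(X)$, and $E\{Y_0h_\alpha(Y)\}=1/\zeta$. By (1), the retention is at most $\zeta^2\mathcal I(h_\alpha)$. Take

$$\gamma=\alpha=\frac{\eta}{1-cs+\eta}.$$

Then $b\zeta^2=(1-\alpha)/\alpha$, so $\zeta^2\Phi(\alpha,\alpha)=1-\alpha$. Since $\eta\le1/6$ and $\eta\le2\alpha$,

$$\eta\zeta^2\operatorname{Var}h_\alpha\le\eta+3s\alpha^2\le5\alpha.$$

Thus (S13) gives $\rho_{\rm mean}\le1-\alpha(1-20a^{\delta^2/2})$. Letting $c\uparrow1$ proves the second inequality in (6). $\square$

## Supplementary Section S3. Proofs of the Consequences

### S3.1. Proof of Theorem 3

As $a\to0$, the normal tail formula gives

$$T/q=1+2z\phi(z)/a\sim z^2\sim2\log(1/a).$$

Because $q\le a$, it follows that $T\to0$ and that $\beta:=\kappa T/(1-T)\sim\nu$.

(i) The function $g(x)=\min\{1,2x/(1+x)\}$ is concave and nondecreasing, with $g(0)=0$. So $g(tx)/g(x)$ lies between $1$ and $t$ for all $t,x>0$. Theorem 1 gives $1-\rho_{\rm all}\le g(\beta)\sim g(\nu)$. For small $a$, Theorem 2 gives

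$$1-\rho_{\rm all}\ge(1-a^{\delta^2/2})(1-3\delta)\,g(\nu),$$

and $\delta$ is arbitrary.

(ii) Here $\kappa q=\nu/\{2\log(1/a)\}\to0$ and $(\kappa+1)T=\nu+o(1)$. Hence (5) gives $1-\rho_{\rm mean}\le\{1+o(1)\}\kappa q/(1-\nu)$. The reverse inequality follows from (6), by letting $a\to0$ and then $\delta\to0$.

(iii) Choose $\delta$ with $(1-3\delta)\liminf\nu>1$. Eventually $s=1$, and (6) gives $\rho_{\rm mean}\le20a^{\delta^2/2}$. $\square$

### S3.2. Proof of Corollary 1

For fixed $x>0$, the rate $q=x/(2\kappa\log\kappa)$ gives $a\to0$ and $\nu\to x$. By Theorem 3, $\rho_{\rm all}\to(1-x)_+/(1+x)$. Also, $\rho_{\rm mean}$ tends to one if $x<1$ and to zero if $x>1$. Both retentions are nonincreasing in $q$, which yields (7). $\square$

### S3.3. Proof of Corollary 2

Let $\xi$ be the residual from the regression of the other coordinates on $W$. It is independent of $(W,R)$. With the scaling of Section S1.1, its covariance has eigenvalues in $[1/\kappa,1]$.

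Every score has an orthogonal decomposition

$$h=h_0(W)+\ell(W)^\top\xi+h_2(\xi),$$

where $\ell$ is affine and $h_2$ is a centered quadratic form. The first term loses no information.

For the other two terms, use (S2) and (S4) with gradients taken in $\xi$ and with $\operatorname{Cov}(\xi)$ in place of $\Sigma$. Taking $\mathcal H$ to be the affine functions of $W$, with $t=T$, gives

$$\mathcal L(\ell^\top\xi)\le\psi(T)\operatorname{Var}(\ell^\top\xi).$$

Taking $\mathcal H$ to be the linear functions of $\xi$, for which independence allows $t=q$, gives $\mathcal L(h_2)\le2\psi(q)\operatorname{Var}h_2$.

Since $\sqrt{\mathcal L}$ is a seminorm, Cauchy–Schwarz yields $\mathcal L(h)\le\{\psi(T)+2\psi(q)\}\operatorname{Var}h$. The limit follows from $\psi(T)=\beta/(1+\beta)$ and $\psi(q)\le\kappa q\to0$. $\square$
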